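# On an Elementary Proof of Bogusz's Existence Theorems for an Infinite-Horizon Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of two existence theorems of Bogusz for an infinite-horizon optimal control problem whose cost is a Lebesgue integral or an improper Lebesgue integral. The assumptions are the original ones: Carathéodory data, constraints with closed graphs, control sets bounded at each instant over bounded sets of states, linear growth of the dynamics, convex cost–velocity sets, and a lower bound with a finite proper or improper integral for the running cost on a nonempty sublevel set. The proof takes a pointwise limit of the states and accumulated costs and differentiates it. It needs no weak convergence, no lower semicontinuity theorem for integral functionals, and no theory of measurable multifunctions.

**Keywords** Infinite-horizon optimal control · Existence of an optimal solution · Helly's theorem · Fatou's lemma

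## 1 Introduction

This paper concerns the existence of an optimal pair for an ordinary differential control system on the interval $[0,\infty[$. The total cost may be understood as a Lebesgue integral over the whole interval or as a limit of integrals over $[0,T]$. Bogusz [1] calls the corresponding minimizers classical optimal and almost strongly optimal. Her main results, Theorems 7.6 and 7.9 of [1], assert their existence under closedness, boundedness, growth, and convexity assumptions, together with a lower bound for the running cost. We reprove both theorems with their hypotheses unchanged.

The proof in [1] passes through the weak topology of the space of locally absolutely continuous functions, two extensions of Olech's semicontinuity theorem, a modified Lagrangian, two lower closure theorems, and the calculus of measurable multifunctions. The quickest alternative that we know follows from a remark of Besov [2]: subtracting the lower bound makes the running cost nonnegative, which leads to the setting of Balder's existence theorem [3]. This moves the work into Balder's theorem, which again rests on weak compactness and a lower closure theorem. For earlier results on unbounded intervals, see [4, 5].

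Even for a finite horizon and bounded data, the usual direct proof takes weak limits of velocities and running costs, uses the weak closedness of closed convex sets in $L^2$, and ends with a measurable selection theorem; see [6, Theorem 9]. In the present problem, the running costs need not be weakly compact (Remark 4.1).

We apply Helly's theorem once, to the states and the accumulated costs together. Fatou's lemma then bounds the derivative of the limit in every rational direction whose cost coordinate is nonnegative. Only afterwards do the control sets enter, at a single fixed time, so their measurability is never in question. The control is obtained as the first zero of one explicit function along a space-filling curve. The argument runs on the whole half-line and serves both functionals.

The individual devices are classical. Differentiating a limit trajectory and then selecting a control is Filippov's scheme [7]. Allowing a singular part in the limit of the cost coordinate goes back to Cesari [8] and Olech [9]. Fatou's lemma is applied in countably many directions, after a weak compactness argument, in [10, Theorem 3.1.7]. Selection by a least parameter is a device of McShane and Warfield [11], and the subtraction of the lower bound is noted in [2]. Our contribution is a combination of these ideas that makes the auxiliary theory of [1] and [3] unnecessary for Bogusz's theorems.

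Section 2 describes the system and the standing assumptions. Section 3 lists the textbook facts that we use and proves two lemmas. Section 4 carries out the passage to the limit. In Sect. 5, the two existence theorems are deduced.

## 2 The Control System

Let $A:[0,\infty[\,\rightrightarrows\mathbb R^n$ and $U:\operatorname{Gr}A\rightrightarrows\mathbb R^m$ be multifunctions with nonempty values, where $\operatorname{Gr}$ denotes the graph. Let

$$f:[0,\infty[\,\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n,\qquad F:[0,\infty[\,\times\mathbb R^n\times\mathbb R^m\to\mathbb R$$

be the dynamics and the running cost. We study the system

$$\begin{cases}\dot x(t)=f(t,x(t),u(t))&\text{for a.e. }t\ge0,\\ x(0)=0,\\ x(t)\in A(t)&\text{for all }t\ge0,\\ u(t)\in U(t,x(t))&\text{for a.e. }t\ge0.\end{cases}\tag{P}$$

A *solution* of (P) is a pair $(x,u)$ that satisfies these conditions, with $x$ locally absolutely continuous and $u$ Lebesgue measurable.

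Write $g_\pm=\max\{\pm g,0\}$. As in [1], a measurable function $g$ is *summable* if both $g_+$ and $g_-$ have finite integrals, and *integrable* if at least one of them does. The word "locally" means "on every interval $[0,T]$".

A *Carathéodory function* is measurable in $t$ and, for each $t$, continuous in the remaining variables. Substituting measurable functions of $t$ for those variables gives a measurable function, as approximation by simple functions shows.

The standing assumptions are those of [1, Sect. 7]:

- **(I1)** $\operatorname{Gr}A$ and $\operatorname{Gr}U$ are closed.
- **(I2)** For every $t\ge0$ and every bounded set $Z\subset A(t)$, the set $\bigcup_{x\in Z}U(t,x)$ is bounded.
- **(I3)** $f$ is a Carathéodory function. For every $T>0$, there are a summable function $\Psi_T\ge0$ on $[0,T]$ and a constant $a_T\ge0$ such that
$$|f(t,x,u)|\le\Psi_T(t)+a_T|x|\quad\text{whenever }(t,x,u)\in\operatorname{Gr}U,\ t\le T.$$
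- **(I4)** $F$ is a Carathéodory function.
- **(I5)** For every $(t,x)\in\operatorname{Gr}A$, the set
$$Q(t,x)=\{(\eta,f(t,x,u)):u\in U(t,x),\ \eta\ge F(t,x,u)\}$$
is convex.

## 3 Two Lemmas on Real Functions

Besides Gronwall's inequality, Fatou's lemma, and the monotone convergence theorem, we use four textbook facts.

- **Helly's theorem** [12, Chap. VIII]. Let $z_k:[0,\infty[\,\to\mathbb R^d$ vanish at $0$, and let their variations on each $[0,T]$ be bounded uniformly in $k$. Then a subsequence converges at every point. (The usual scalar statement on $[0,T]$ gives this one by a diagonal argument.)
- **Lebesgue's differentiation theorems** [12, Chaps. VIII, IX]. A nondecreasing function $y:[0,\infty[\,\to\mathbb R$ is differentiable a.e., and $\int_0^T\dot y\,dt\le y(T)-y(0)$. If $h$ is locally summable, then $\delta^{-1}\int_t^{t+\delta}h(s)\,ds\to h(t)$ as $\delta\downarrow0$, for a.e. $t$.
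- **Separation in $\mathbb R^d$** [13, Theorem 13.1]. If $C\subset\mathbb R^d$ is closed and convex, and $\inf_{w\in C}q\cdot w\le q\cdot\bar w$ for all $q\in\mathbb R^d$, then $\bar w\in C$.
- **Peano's curve** [14]. Every closed cube in $\mathbb R^m$ is a continuous image of $[0,1]$. Joining such curves for the cubes $[-j,j]^m$, $j=1,2,\dots$, by segments gives a continuous surjection $\gamma:[0,\infty[\,\to\mathbb R^m$.

**Lemma 3.1** *Let locally absolutely continuous functions $\varphi_k:[0,\infty[\,\to\mathbb R$ converge pointwise to a real function $\varphi$ that is differentiable a.e. If $\dot\varphi_k\ge-\beta$ a.e. for all $k$, with $\beta$ locally summable, then*

$$\liminf_{k\to\infty}\dot\varphi_k(t)\le\dot\varphi(t)\quad\text{for a.e. }t\ge0.$$

*Proof* Put $h=\liminf_k\dot\varphi_k$. By Fatou's lemma,

$$\int_t^{t+\delta}h(s)\,ds\le\varphi(t+\delta)-\varphi(t)\qquad(t\ge0,\ \delta>0).$$

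Since $h\ge-\beta$ a.e., this shows that $h$ is locally summable. Divide by $\delta$ and let $\delta\downarrow0$. □

The second lemma is a form of Filippov's lemma; cf. [7, 11].

**Lemma 3.2** *Let $\psi:[0,\infty[\,\times\mathbb R^m\to[0,\infty[$ be a Carathéodory function such that $\psi(t,\cdot)$ has a zero for a.e. $t$. Then $\psi(t,u(t))=0$ a.e. for some measurable function $u$.*

*Proof* Let $\tau(t)$ be the least $s\ge0$ with $\psi(t,\gamma(s))=0$, and put $\tau(t)=\infty$ if there is none. As $\gamma$ is surjective, $\tau$ is finite a.e. For $r\ge0$, continuity on the compact interval $[0,r]$ gives

$$\tau(t)\le r\iff\inf_{s\in\mathbb Q\cap[0,r]}\psi(t,\gamma(s))=0.$$

Hence $\tau$ is measurable. Take $u(t)=\gamma(\tau(t))$ where $\tau(t)<\infty$, and $u(t)=0$ elsewhere. □

## 4 Passage to the Limit

**Theorem 4.1** *Assume (I1)–(I5). Let $\lambda:[0,\infty[\,\to\mathbb R$ be measurable, and put $G(t,x,u)=F(t,x,u)-\lambda(t)$. Let $(x_k,u_k)$ be solutions of (P) such that the functions $g_k=G(\cdot,x_k(\cdot),u_k(\cdot))$ are nonnegative a.e. and summable, and*

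$$\lim_{k\to\infty}\int_0^\infty g_k(t)\,dt=c<\infty.$$

*Then (P) has a solution $(x,u)$ with*

$$\int_0^\infty[G(t,x(t),u(t))]_+\,dt\le c.$$

*Proof* **Step 1. The limit trajectory.** By (I3) and Gronwall's inequality,

$$|x_k(t)|\le R_T:=e^{a_TT}\int_0^T\Psi_T(s)\,ds\qquad(0\le t\le T).$$

Put $b=\Psi_N+a_NR_N$ on $[N-1,N[$ for $N=1,2,\dots$. Then $b$ is locally summable, and $|\dot x_k|\le b$ a.e. for all $k$. Define

$$y_k(t)=\int_0^tg_k(s)\,ds,\qquad z_k=(y_k,x_k).$$

We have $z_k(0)=0$, and the variation of $z_k$ on $[0,T]$ is at most $\sup_j\int_0^\infty g_j\,dt+\int_0^Tb\,dt$. By Helly's theorem, we may assume that $z_k$ converges pointwise to a function $z=(y,x)$.

Clearly $x(0)=0$, and $x(t)\in A(t)$ for all $t$ by (I1). The inequality $|x(t')-x(t)|\le\int_t^{t'}b(s)\,ds$ for $t\le t'$ shows that $x$ is locally absolutely continuous. The function $y$ is nondecreasing, and $0\le y\le c$. Thus $z$ is differentiable a.e., and

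$$\dot y\ge0,\qquad\int_0^\infty\dot y(t)\,dt\le c.\tag{1}$$

We set $\dot z=(\dot y,\dot x)=0$ on the null set where $z$ is not differentiable.

**Step 2. The derivative of the limit.** Let $D$ be the countable set of vectors $q=(q_0,\dots,q_n)\in\mathbb Q^{1+n}$ with $q_0\ge0$. For $q\in D$, we have $q\cdot\dot z_k\ge-|q|\,b$ a.e., so Lemma 3.1 applies to $q\cdot z_k$. Therefore, for all $t$ outside a single null set,

$$\liminf_{k\to\infty}q\cdot\dot z_k(t)\le q\cdot\dot z(t)\quad\text{for all }q\in D,\tag{2}$$

$$\dot z_k(t)=(G,f)(t,x_k(t),u_k(t)),\quad u_k(t)\in U(t,x_k(t))\quad\text{for all }k.\tag{3}$$

Fix such a $t$. By (I1)–(I4), the set

$$K=\{(G,f)(t,x(t),v):v\in U(t,x(t))\}$$

is nonempty and compact.

Given $q\in D$, choose a subsequence that realizes the lower limit in (2). Since $x_k(t)\to x(t)$, the sequence $u_k(t)$ is bounded by (I2). Along a further subsequence it converges to a point $v$, which lies in $U(t,x(t))$ by (I1). By (3) and continuity, $\dot z_k(t)$ converges along that subsequence to a point of $K$. Hence (2) gives

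$$\min_{w\in K}q\cdot w\le q\cdot\dot z(t).\tag{4}$$

Both sides are continuous in $q$, so (4) holds for every $q\in\mathbb R^{1+n}$ with $q_0\ge0$.

Now consider

$$C=K+\big([0,\infty[\,\times\{0\}\big)=Q(t,x(t))-(\lambda(t),0).$$

This set is closed because $K$ is compact, and it is convex by (I5). The inequality $\inf_{w\in C}q\cdot w\le q\cdot\dot z(t)$ follows from (4) when $q_0\ge0$. It also holds when $q_0<0$, since the infimum is then $-\infty$. By separation, $\dot z(t)\in C$. In other words, there is a $v$ such that

$$v\in U(t,x(t)),\qquad f(t,x(t),v)=\dot x(t),\qquad G(t,x(t),v)\le\dot y(t).\tag{5}$$

**Step 3. The control.** The formula

$$\psi(t,v)=\operatorname{dist}\big((t,x(t),v),\operatorname{Gr}U\big)+|f(t,x(t),v)-\dot x(t)|+[G(t,x(t),v)-\dot y(t)]_+$$

defines a nonnegative Carathéodory function. Since $\operatorname{Gr}U$ is closed, $\psi(t,v)=0$ is equivalent to (5). By Step 2 and Lemma 3.2, there is a measurable function $u$ such that $v=u(t)$ satisfies (5) for a.e. $t$. Thus $(x,u)$ solves (P), and by (1),

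$$\int_0^\infty[G(t,x(t),u(t))]_+\,dt\le\int_0^\infty\dot y(t)\,dt\le c.$$

This proves the theorem. □

*Remark 4.1* The function $y$ may have jumps. Take $A\equiv\mathbb R$, $U\equiv[0,1]$, $f\equiv0$, $\lambda\equiv0$, and $F(t,x,u)=u/t^2$ for $t>0$, with $F=0$ at $t=0$. Let $u_k$ be the indicator function of $[\frac1{k+1},\frac1k]$. The functions $g_k$ have integral $1$ and concentrate at $0$, so no subsequence converges weakly in $L^1([0,1])$. Here $y$ jumps from $0$ to $1$, and (1) simply discards the jump.

## 5 Existence of an Optimal Pair

### 5.1 Case of a (Proper) Lebesgue Integral

Let $\Omega_{\int}$ be the set of solutions of (P) for which $F(\cdot,x(\cdot),u(\cdot))$ is integrable on $[0,\infty[$. For these pairs, put

$$J_{\int}(x,u)=\int_0^\infty F(t,x(t),u(t))\,dt\in[-\infty,\infty].$$

Following [1], a pair in $\Omega_{\int}$ is a *classical optimal solution* if it minimizes $J_{\int}$ over $\Omega_{\int}$ and its cost is finite. The additional assumptions are:

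- **(I$_{\int}$6)** For some $\alpha\in\mathbb R$, the set $\Omega_{\int}^\alpha=\{(x,u)\in\Omega_{\int}:J_{\int}(x,u)\le\alpha\}$ is nonempty.
- **(I$_{\int}$7)** There is a summable function $\lambda:[0,\infty[\,\to\mathbb R$ such that each $(x,u)\in\Omega_{\int}^\alpha$ satisfies $F(t,x(t),u(t))\ge\lambda(t)$ a.e.

**Theorem 5.1** ([1, Theorem 7.6]) *Under (I1)–(I5), (I$_{\int}$6), and (I$_{\int}$7), a classical optimal solution exists.*

*Proof* Write $\Omega,\Omega^\alpha,J$ for $\Omega_{\int},\Omega_{\int}^\alpha,J_{\int}$, and let $\Lambda=\int_0^\infty\lambda\,dt\in\mathbb R$. With each solution $(x,u)$ of (P), associate the function $g=F(\cdot,x(\cdot),u(\cdot))-\lambda$. Since $\lambda$ is summable,

$$g\text{ is integrable}\ \Longrightarrow\ (x,u)\in\Omega\ \text{ and }\ J(x,u)=\Lambda+\int_0^\infty g\,dt.\tag{6}$$

Let $l=\inf_\Omega J=\inf_{\Omega^\alpha}J$. For pairs in $\Omega^\alpha$ we have $g\ge0$ a.e., so $\Lambda\le l\le\alpha$ by (6). Choose a minimizing sequence $(x_k,u_k)$ in $\Omega^\alpha$. The associated functions $g_k$ are nonnegative a.e. and summable, and $\int_0^\infty g_k\,dt\to l-\Lambda$.

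Theorem 4.1 provides a solution $(x^*,u^*)$ of (P) whose associated function $g^*$ satisfies $\int_0^\infty g^*_+\,dt\le l-\Lambda$. In particular, $g^*$ is integrable. By (6), $(x^*,u^*)\in\Omega$ and

$$l\le J(x^*,u^*)=\Lambda+\int_0^\infty g^*\,dt\le l.$$

Hence $J(x^*,u^*)=l\in\mathbb R$. □

*Remark 5.1* The bound $F\ge\lambda$ is assumed only along pairs in the sublevel set, so it is not available in advance for the limit pair. This is why Theorem 4.1 estimates a positive part.

### 5.2 Case of an Improper Lebesgue Integral

Let $\Omega_{\lim}$ be the set of solutions of (P) for which $F(\cdot,x(\cdot),u(\cdot))$ is locally integrable and the limit

$$J_{\lim}(x,u)=\lim_{T\to\infty}\int_0^TF(t,x(t),u(t))\,dt$$

exists in $[-\infty,\infty]$. Following [1], a pair in $\Omega_{\lim}$ is an *almost strongly optimal solution* if it minimizes $J_{\lim}$ over $\Omega_{\lim}$ and its cost is finite. The additional assumptions are:

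- **(I$_{\lim}$6)** For some $\alpha\in\mathbb R$, the set $\Omega_{\lim}^\alpha=\{(x,u)\in\Omega_{\lim}:J_{\lim}(x,u)\le\alpha\}$ is nonempty.
- **(I$_{\lim}$7)** There is a locally summable function $\lambda:[0,\infty[\,\to\mathbb R$ with $\lim_{T\to\infty}\int_0^T\lambda\,dt>-\infty$ such that each $(x,u)\in\Omega_{\lim}^\alpha$ satisfies $F(t,x(t),u(t))\ge\lambda(t)$ a.e.

**Theorem 5.2** ([1, Theorem 7.9]) *Under (I1)–(I5), (I$_{\lim}$6), and (I$_{\lim}$7), an almost strongly optimal solution exists.*

*Proof* Let $\Lambda=\lim_{T\to\infty}\int_0^T\lambda\,dt$. Comparison with any pair in $\Omega_{\lim}^\alpha$ gives $\Lambda\le\alpha$, so $\Lambda$ is finite.

Suppose that $(x,u)$ solves (P) and that $g=F(\cdot,x(\cdot),u(\cdot))-\lambda$ is integrable. Then $F(\cdot,x(\cdot),u(\cdot))$ is locally integrable. By monotone convergence for $g_+$ and $g_-$,

$$\int_0^TF(t,x(t),u(t))\,dt=\int_0^T\lambda\,dt+\int_0^Tg\,dt\longrightarrow\Lambda+\int_0^\infty g\,dt\quad\text{as }T\to\infty.$$

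Thus (6) holds for $\Omega=\Omega_{\lim}$ and $J=J_{\lim}$. The part of the proof of Theorem 5.1 that follows (6) now applies verbatim. □

## 6 Concluding Remarks

We have derived both existence theorems of [1], under their original hypotheses, from Theorem 4.1. The meaning given to the integral over $[0,\infty[$ matters only in the elementary identity (6), and convexity is used once, in $\mathbb R^{1+n}$.

The simplification depends on assumption (I2), which supplies convergent subsequences of control values at a fixed time. The argument therefore does not replace the theorems of Balder [3] and Besov [2], which allow unbounded control sets, or the abstract lower closure theorems of [1].

## References

1. Bogusz, D.: On the existence of a classical optimal solution and of an almost strongly optimal solution for an infinite-horizon control problem. J. Optim. Theory Appl. **156**, 650–682 (2013)
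2. Besov, K.O.: On Balder's existence theorem for infinite-horizon optimal control problems. Mat. Zametki **103**(2), 163–171 (2018). English version: arXiv:1705.00888
3. Balder, E.J.: An existence result for optimal economic growth problems. J. Math. Anal. Appl. **95**, 195–213 (1983)
4. Baum, R.F.: Existence theorems for Lagrange control problems with unbounded time domain. J. Optim. Theory Appl. **19**, 89–116 (1976)
5. Bates, G.R.: Lower closure and existence theorems for optimal control problems with infinite horizon. J. Optim. Theory Appl. **24**, 639–649 (1978)
6. Trélat, E.: Control in finite and infinite dimension. arXiv:2312.15925
7. Filippov, A.F.: On certain questions in the theory of optimal control. J. SIAM Control Ser. A **1**, 76–84 (1962)
8. Cesari, L.: Existence theorems for weak and usual optimal solutions in Lagrange problems with unilateral constraints. I. Trans. Am. Math. Soc. **124**, 369–412 (1966)
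9. Olech, C.: Existence theorems for optimal problems with vector-valued cost function. Trans. Am. Math. Soc. **136**, 159–180 (1969)
10. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
11. McShane, E.J., Warfield, R.B.: On Filippov's implicit functions lemma. Proc. Am. Math. Soc. **18**, 41–47 (1967). Corrigendum: **21**, 496–498 (1969)
12. Natanson, I.P.: Theory of Functions of a Real Variable, vol. I. Ungar, New York (1955)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Sagan, H.: Space-Filling Curves. Springer, New York (1994)
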